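\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Tw}{\mathcal{T}}
\newcommand{\tb}{\bar{\tau}}
\newcommand{\jt}{\mathrm{joint}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{Universal photon budgets for imaging through unknown isotropic scattering media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the capacity per photon for imaging through a complex medium whose transmission matrix is unknown. The medium has $N$ modes, is drawn from any isotropic ensemble with mean transmittance $\tb$, and is redrawn after every $n$ single photons. Only transmitted light is detected. Without feedback, but with arbitrarily entangled illumination, the capacity is $\tb\log\min(\sqrt n,N)$ to within three nats when photons can be measured jointly. When they are measured one at a time, with any adaptive optics, it is $\tb\log K$ with $K=\min(1+n/N,N)$, up to an error of order $\log\log(3K)$. We then allow wavefront shaping of unentangled photons with unlimited classical feedback, and prove that no algorithm raises the mean transmission by more than a constant times $[(n+N)/N^2]^{1/3}$. At fixed $\tb$ and large $N$, both laws therefore persist to leading order for $n\ll N^2$. For $n\gg N^2$, feedback raises the capacity of media with a macroscopic number of nearly open channels to $(1-o(1))\log N$.
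\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Tissue, fog and multimode fibre scramble the light that crosses them, so that an image arrives as speckle. The scrambling is linear and can be undone. One can measure the transmission matrix and invert it \cite{Popoff}, or adjust the incident wavefront under feedback until the light forms a focus \cite{Vellekoop07} or enters the open channels of the medium \cite{Vellekoop08}. Each of these methods spends photons on learning the medium, and a living or moving medium allows only a limited number before what has been learnt is out of date.

Byrnes and Foreman \cite{BF} asked for limits on image transmission that hold for every apparatus and every algorithm. They placed the mean capacity per photon between $\tb\log N$ and $\log(\tb N+1)$, where $N$ is the number of modes and $\tb$ the mean transmittance. Their analysis takes the input and output modes to be the singular vectors of the medium, on the grounds that a unitary change of basis is reversible. Reversing it, however, requires knowing it. When calibration must be paid for with the same photons that carry the image, their question remains open.

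Several lines of work bear on this problem. Ensemble-averaged capacities of random multimode bosonic channels have been computed from the transmission eigenvalues \cite{Poplawska,Culf}. The cost of an unknown channel matrix is well understood for antenna arrays with Gaussian noise \cite{Marzetta,Zheng,Hassibi}, where the choice of measurement does not arise. Bartlett, Rudolph and Spekkens \cite{BRS} counted the messages that survive an unknown collective rotation of qubits, and their argument extends to lossless media with joint detection. Results on data hiding \cite{Eggeling,Harrow,Akresh} limit how well separate measurements distinguish states that are invariant under such rotations. Sirotin \emph{et al.} \cite{Sirotin} recently showed that joint measurements on photon pairs improve parameter estimation through a random phase screen. For wavefront shaping, shot-noise limits are known for particular procedures \cite{Yilmaz,Jang}. Bounds for all algorithms are known for scalar feedback with Gaussian noise \cite{Lattimore}, and for implementing the whole inverse of an unknown unitary, which takes of order $N^2$ queries \cite{ChenYuZhang}. The latter does not limit the search for a single good wavefront. To our knowledge, neither the capacity with separate detection nor an algorithm-independent photon budget for wavefront shaping has been found.

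In this work we obtain both, for every isotropic ensemble. We allow $n$ single photons per realisation of the medium and detect the transmitted light. Without feedback, the capacity is fixed to leading order by $n$, $N$ and $\tb$ alone, and an alphabet of $K\le N$ symbols costs about $K^2$ photons with joint detection but about $NK$ with separate detection. Feedback with unentangled photons does not change this, at fixed $\tb$, until $n$ is of order $N^2$. Section~\ref{sec:model} sets out the model. Section~\ref{sec:capacity} treats the capacity without feedback and Section~\ref{sec:shaping} treats wavefront shaping. We conclude in Section~\ref{sec:conclusions}. The appendices contain the codes and the proofs of the lemmas.

\section{Information in imaging through unknown media}\label{sec:model}

Each of a sequence of time slots carries exactly one photon, whose spatial state lies in $\C^N$. The medium has transmission matrix
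\begin{align}
t=U\sqrt{\tau}\,V ,
\end{align}
where $\tau$ is the diagonal matrix of transmission eigenvalues $1\ge\tau_1\ge\dots\ge\tau_N\ge0$. We call the ensemble \emph{isotropic} if $U$, $V$ and $\tau$ are independent and $U$ and $V$ are Haar distributed unitaries. The law of $\tau$ is arbitrary, and $\tb=\E\tr\tau/N$. The circular and DMPK ensembles used in Ref.~\cite{BF} are isotropic \cite{Beenakker}. A photon in the state $\rho$ reaches the receiver as
\begin{align}
t\rho t^\dagger+\tr[(\Id-t^\dagger t)\rho]\,|\varnothing\rangle\langle\varnothing| ,
\end{align}
where $\varnothing$ denotes an empty slot. The matrix $t$ is constant over a \emph{frame} of $n$ slots and is drawn independently for each frame. Sender and receiver know the ensemble but not the realisation.

As in Ref.~\cite{BF}, the incident images are regarded as a message. A code spans $F$ frames, and its rate is the logarithm of the number of messages divided by $nF$. The capacity is the supremum of the rates attainable with vanishing error as $F\to\infty$. Logarithms are natural, and $c$ denotes an absolute positive constant whose value may change between occurrences.

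We consider two receivers. A \emph{separate} receiver measures each slot on arrival, using any measurement, chosen in the light of all earlier outcomes. This covers cameras, mode sorters and adaptive optics, followed by any computation. A \emph{joint} receiver can also store photons and apply any quantum operation to them.

We also consider two senders. An \emph{open-loop} sender prepares any state of the $nF$ photons, entangled or not, and hears nothing from the receiver. The capacities are then $C_\sep$ and $C_\jt$. A \emph{shaping} sender receives a classical message from an arbitrarily large finite set after every slot. Each photon is prepared in a pure state determined by the message being sent, the feedback so far and private randomness. The capacities are then $C_\sep^\fb$ and $C_\jt^\fb$.

Our main tool is the Schur--Weyl decomposition \cite{Fulton}
\begin{align}
(\C^N)^{\otimes k}=\bigoplus_\lambda \mathcal{Q}_\lambda\otimes\mathcal{S}_\lambda ,
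\end{align}
where $\lambda$ runs over Young diagrams with $k$ boxes and at most $N$ rows. An operator $A^{\otimes k}$ acts on the first factor, as $\pi_\lambda(A)$, and a permutation $\sigma\in S_k$ acts on the second. With $f_\lambda=\dim\mathcal{S}_\lambda$, the dimension of $\mathcal{Q}_\lambda$ is
\begin{align}
D_\lambda(N)=\frac{f_\lambda}{k!}(N)_\lambda,\quad (N)_\lambda=\prod_{(i,j)\in\lambda}(N+j-i).\label{eq:dim}
\end{align}
Let $\Pi_\lambda$ project onto the summand $\lambda$, and let $\Pi_{\le h}$ project onto those with at most $h$ rows. Write $\rho_\lambda$ for the partial trace of $\Pi_\lambda\rho\Pi_\lambda$ over $\mathcal{Q}_\lambda$. By Schur's lemma and Fourier inversion on $S_k$, the twirl $\Tw(\rho)=\E\,U^{\otimes k}\rho\,U^{\dagger\otimes k}$ equals \cite{Collins}
\begin{align}
\Tw(\rho)&=\bigoplus_\lambda\frac{\Id}{D_\lambda(N)}\otimes\rho_\lambda\label{eq:twirl1}\\
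&=\sum_\lambda\frac{\Pi_\lambda}{(N)_\lambda}\sum_{\sigma\in S_k}\tr(\rho\sigma^{-1})\,\sigma .\label{eq:twirl2}
\end{align}

\section{Universal bounds on channel capacity}\label{sec:capacity}

Define the effective numbers of modes
\begin{align}
K_\jt=\min(\sqrt n,N),\quad K_\sep=\min\Big(1+\frac nN,N\Big).
\end{align}

\begin{theorem}\label{thm:open}
For all $n$ and $N$ and every isotropic ensemble, the open-loop capacities satisfy
\begin{align}
C_\jt&\le\tb\log K_\jt+1,\label{eq:Jup}\\
C_\jt&\ge\tb\log K_\jt-3,\label{eq:Jlow}\\
C_\sep&\le\tb\log K_\sep+3,\label{eq:Sup}\\
C_\sep&\ge\tb\log K_\sep-6\tb\log\log(eK_\sep)-c.\label{eq:Slow}
\end{align}
The lower bounds are attained with unentangled photons.
\end{theorem}

The two receivers behave very differently. At $n=N$, no separate receiver extracts more than four nats per photon, whereas a joint receiver extracts at least $\frac12\tb\log N-3$. The joint receiver compares photons with one another, and never has to locate them among the $N$ output modes.

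The lower bounds are proved in Appendices~\ref{app:joint} and \ref{app:sep}. We derive the upper bounds here, in a form that also allows feedback. Fix a code with a uniformly distributed message $m$, and let $\theta$ be the expected fraction of its photons that are transmitted. We may assume that the receiver first checks whether each slot is empty, since this does not disturb the state. Let $z$ be the record consisting of the set $\mathcal{D}$ of occupied slots, all feedback messages and the final guess. Let $k_f$ be the number of occupied slots in frame $f$.

The receiver's operations define positive operators $B_z$ on the transmitted photons, which sum to the identity for each fixed $\mathcal{D}$. For a separate receiver each $B_z$ is a positive mixture of projectors onto product vectors. Since feedback is classical,
\begin{align}
p(z|m)=\tr[B_z\varrho_{m,z}],
\end{align}
where $\varrho_{m,z}$ is the $\mathcal{D}$ block of the ensemble-averaged output when the sender is given $m$ and the feedback listed in $z$. This operator has trace at most one. It is invariant under the twirl in every frame, because $U$ is Haar distributed.

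Suppose that we have positive operators $\Omega_k$ on $(\C^N)^{\otimes k}$, with $\tr\Omega_k\le a^k$ for $k\le n$, such that
\begin{align}
p(z|m)\le\tr\Big[B_z\bigotimes_f\Omega_{k_f}\Big].\label{eq:dominate}
\end{align}
Then
\begin{align}
R(z)=\theta^{|\mathcal{D}|}(1-\theta)^{nF-|\mathcal{D}|}\tr\Big[B_z\bigotimes_f\frac{\Omega_{k_f}}{\tr\Omega_{k_f}}\Big]
\end{align}
is a probability distribution. With $H_2$ the binary entropy, the mutual information obeys
\begin{align}
I(m;z)\le\E\log\frac{p(z|m)}{R(z)}\le nF\,[H_2(\theta)+\theta\log a].\label{eq:Ibound}
\end{align}

We use three choices of $\Omega_k$. The first is $\Omega_k=\Id$, with $a=N$. The second is $\Omega_k=\sum_\lambda\Pi_\lambda/D_\lambda(N)$, which satisfies \eq{eq:dominate} by \eq{eq:twirl1}. This is the counting argument of Ref.~\cite{BRS}. There are at most $2^k$ diagrams and $\sum_\lambda f_\lambda^2\le k!$, so $\tr\Omega_k=\sum_\lambda f_\lambda\le(2^kk!)^{1/2}$ and we can take $a=\sqrt{2n}$. The third choice applies to separate receivers and rests on the following lemma, in which $\gamma$ is Euler's constant.

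\begin{lemma}\label{lem:product}
For every product vector $y=y_1\otimes\dots\otimes y_k$,
\begin{align}
\|\Tw(yy^\dagger)\|\le\langle y|\Omega_k|y\rangle,\quad
\Omega_k=\Big(\frac{e^{2+\gamma}}{N}\Big)^{k}\sum_{\sigma\in S_k}\sigma .
\end{align}
\end{lemma}

Appendix~\ref{app:product} deduces this from an inequality for permanents due to Anari, Gurvits, Oveis Gharan and Saberi \cite{Anari}. If $y=\bigotimes_fy^{(f)}$ is a product vector over all frames, invariance of $\varrho_{m,z}$ gives
\begin{align}
\langle y|\varrho_{m,z}|y\rangle
&=\tr\Big[\varrho_{m,z}\bigotimes_f\Tw(y^{(f)}y^{(f)\dagger})\Big]\nonumber\\
&\le\prod_f\langle y^{(f)}|\Omega_{k_f}|y^{(f)}\rangle .
\end{align}
Thus \eq{eq:dominate} holds however the receiver adapts its measurements. Since $\sum_\sigma\tr\sigma=N(N+1)\cdots(N+k-1)$, we can take $a=e^{2+\gamma}(1+n/N)$.

Finally, $H_2(\theta)+\theta\log b\le\log(1+b)$, which is less than $1$ for $b\le\sqrt2$ and less than $3$ for $b\le e^{2+\gamma}$. Hence
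\begin{align}
\frac{I(m;z)}{nF}\le
\begin{cases}
\theta\log K_\jt+1&\text{(joint)},\\
\theta\log K_\sep+3&\text{(separate)}.
\end{cases}\label{eq:converse}
\end{align}
An open-loop input is independent of $t$, and $\E\,t^\dagger t=\tb\,\Id$, so $\theta=\tb$. Fano's inequality now gives Eqs.~(\ref{eq:Jup}) and (\ref{eq:Sup}).

The first choice of $\Omega_k$ also shows that $C_\jt\le\tb\log N+\log2$ for every $n$. Without feedback, the \emph{lower} bound of Ref.~\cite{BF} is therefore an \emph{upper} bound to within one bit. To do better, the sender has to find channels of higher than average transmission.

\section{Universal bounds on wavefront shaping}\label{sec:shaping}

Feedback enters \eq{eq:converse} only through $\theta$. One might expect $\theta$ to grow quickly, since a better wavefront delivers more photons with which to improve it further. The next theorem excludes this. It even hands the receiver each photon directly after $V$, before any loss. Throughout this section
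\begin{align}
\xi=\frac{n+N}{N^2}.
\end{align}

\begin{theorem}\label{thm:shaping}
Let $V$ be Haar distributed and let $0\le M\le\Id$ be fixed. A sender emits $k\le n$ photons in pure states $\psi_1,\dots,\psi_k$. A joint receiver obtains $V\psi_1,\dots,V\psi_k$ in turn and returns a classical message after each. Every $\psi_i$, and a final unit vector $\psi$, is chosen from the messages returned so far. Then $T=\E\langle V\psi|M|V\psi\rangle$ satisfies
\begin{align}
T\le(1+\epsilon)\frac{\tr M}{N}+\frac{c\,\xi}{\epsilon^2}\qquad(0<\epsilon\le1).\label{eq:shaping}
\end{align}
If $M$ is a nonzero projector, the best attainable $T$ is within constant factors of $\min(1,\tr M/N+n/N^2)$.
\end{theorem}

For fixed $U$ and $\tau$, the rest of the medium can be counted as part of this receiver. Taking $M=\tau$ then bounds the total transmission. Taking $M$ to be the projector onto $\sqrt\tau\,U^\dagger y$ shows that the mean intensity in a prescribed output mode $y$ is at most $c(1+n/N)$ times its unshaped value $\tb/N$.

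The proof runs the same algorithm on fictitious media that confine all light to a subspace of dimension about $\epsilon N$. If the algorithm could aim the light in the real medium, its outcome probabilities in some confined medium would sum to more than one.

Let $z$ now denote the $k$ feedback messages, and $z'$ the first $k-1$ of them. Write $\psi_z$ for the final wavefront and $\rho_z=\bigotimes_{i\le k}\psi_i\psi_i^\dagger$ for the input, which depends only on $z'$. There are operators $B_z\ge0$, equal to $1$ when $k=0$, with
\begin{align}
p(z|V)&=\tr[B_zV^{\otimes k}\rho_zV^{\dagger\otimes k}],\\
\sum_{z\text{ extending }z'}B_z&=B_{z'}\otimes\Id .\label{eq:causal}
\end{align}
The first ingredient, proved in Appendix~\ref{app:rows}, is that unentangled photons rarely populate diagrams with many more than $\sqrt k$ rows, even when they are chosen adaptively.

\begin{lemma}\label{lem:rows}
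For every $h\ge0$,
\begin{align}
\eta:=\sum_z\tr[B_z(\Id-\Pi_{\le h})\Tw(\rho_z)]\le\frac{1}{(h+1)!}\binom{k}{h+1}.
\end{align}
\end{lemma}

For a projector $Q$ of rank $d$, define the confined medium
\begin{align}
\Gamma_Q(\rho)=\bigoplus_{\lambda\text{ with}\,\le d\text{ rows}}\frac{\pi_\lambda(Q)}{D_\lambda(d)}\otimes\rho_\lambda .\label{eq:Gamma}
\end{align}
Changing the dimension while keeping the Young diagram is a device also used in quantum property testing \cite{ChenWangZhang}. We need the following two properties, proved in Appendix~\ref{app:confined}.

\begin{lemma}\label{lem:mass}
For every $Q$, $\sum_z\tr[B_z\Gamma_Q(\rho_z)]\le1$.
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $h\ge1$ and $2(h+1)\le d<N$. Let $\rho\ge0$ be supported in the range of $\Pi_{\le h}$, and let $\psi$ and $y$ be unit vectors. If $Q$ is uniform among the projectors of rank $d$ with $Qy=y$, then
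\begin{align}
\E_Q\Gamma_Q(\rho)\ge e^{-2k/d}\,\E_V\big[\kappa_y(V\psi)\,V^{\otimes k}\rho V^{\dagger\otimes k}\big],\label{eq:compare}
\end{align}
where $\kappa_y(u)=\frac{d-1}{N-1}(1-|\langle y|u\rangle|^2)^{d-N}$.
\end{lemma}

We now prove \eq{eq:shaping}. Take $\epsilon\le1/4$. We may assume $\xi\le\epsilon^2/400$, since otherwise the claim follows from $T\le1$. Put
\begin{align}
h=\lceil4\sqrt{n+N}\,\rceil,\quad d=\lfloor\epsilon N\rfloor,\quad s=N-d .
\end{align}
Then $\epsilon N\ge20$ and $2(h+1)\le0.6\,\epsilon N\le d$. Lemma~\ref{lem:rows} gives
\begin{align}
\eta\le\Big[\frac{e^2n}{(h+1)^2}\Big]^{h+1}\le2^{-4\sqrt N}\le\frac1N\le\xi .
\end{align}
Let $\rho_z'=\Pi_{\le h}\rho_z\Pi_{\le h}$, and define a measure $\nu$ on unit vectors by
\begin{align}
\int\!\phi\,d\nu=\sum_z\E_V\big[\tr(B_zV^{\otimes k}\rho'_zV^{\dagger\otimes k})\,\phi(V\psi_z)\big].
\end{align}
Its mass is $1-\eta$. Split the input vector into its components inside and outside the range of $\Pi_{\le h}$, apply $B_z^{1/2}V^{\otimes k}$, and use $|a+b|^2\le(1+\epsilon)|a|^2+(1+1/\epsilon)|b|^2$. This gives
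\begin{align}
T\le(1+\epsilon)\int\langle u|M|u\rangle\,d\nu(u)+(1+1/\epsilon)\,\xi .\label{eq:split}
\end{align}

Apply Lemma~\ref{lem:compare} to $\rho'_z$ and $\psi_z$, take the trace against $B_z$ and sum over $z$. Since $\Gamma_Q(\rho'_z)\le\Gamma_Q(\rho_z)$, Lemma~\ref{lem:mass} shows that for every unit vector $y$,
\begin{align}
\int\frac{d\nu(u)}{(1-|\langle y|u\rangle|^2)^{s}}\le\frac{N-1}{d-1}\,e^{2n/d}\le e^{b},\label{eq:key}
\end{align}
where $b=3N\xi/\epsilon$. The power series of $(1-x)^{-s}$ has positive coefficients, and that of $x^p$ is at least $s^p/p!$. For all $y\in\C^N$ and integers $p\ge1$ we therefore have
\begin{align}
\int|\langle y|u\rangle|^{2p}\,d\nu(u)\le e^b\,p!\,s^{-p}\,|y|^{2p}.
\end{align}
Average this over a complex Gaussian vector $y$ with covariance $M$, and write $g=\tr M$. On the left, $\E|\langle y|u\rangle|^{2p}=p!\,\langle u|M|u\rangle^p$. On the right, Wick's theorem and $\tr M^j\le g$ give
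\begin{align}
\E|y|^{2p}\le\sum_{\sigma\in S_p}g^{\,\mathrm{cycles}(\sigma)}\le(g+p)^p .
\end{align}
Choose $p=\lceil b/\epsilon\rceil\le4N\xi/\epsilon^2$. H\"older's inequality yields
\begin{align}
\int\langle u|M|u\rangle\,d\nu\le e^{b/p}\,\frac{g+p}{s}\le\frac{e^\epsilon}{1-\epsilon}\Big(\frac gN+\frac{4\xi}{\epsilon^2}\Big).
\end{align}
Insert this in \eq{eq:split}, note that $(1+\epsilon)e^\epsilon/(1-\epsilon)\le1+5\epsilon$, and replace $\epsilon$ by $\epsilon/5$. This proves \eq{eq:shaping}. The matching protocol for projectors is given in Appendix~\ref{app:sep}.

We can now bound the capacities with feedback.

\begin{theorem}\label{thm:fb}
For every isotropic ensemble, the shaping capacities $C^\fb_\jt$ and $C^\fb_\sep$ obey the lower bounds of Theorem~\ref{thm:open}. They obey its upper bounds with $\tb$ replaced by $\min(1,\tb+c\,\xi^{1/3})$. Moreover, for each $1\le q\le N$, both capacities are at least
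\begin{align}
\Big[\E\,\tau_q-c\sqrt{N/q}\,\big(N^2/n\big)^{1/6}\Big]\log q-\log2 .\label{eq:fblow}
\end{align}
\end{theorem}

For the upper bounds, consider any slot. Condition on the message, the sender's randomness, the records of earlier frames, and the current $U$ and $\tau$. None of these depends on the current $V$, nor does the content of the receiver's memory at the start of the frame. Theorem~\ref{thm:shaping} with $M=\tau$ and $\epsilon=\min(1,\xi^{1/3})$ gives $\theta\le\tb+c\,\xi^{1/3}$, and \eq{eq:converse} applies. The codes of Theorem~\ref{thm:open} use unentangled photons and remain available. Equation~(\ref{eq:fblow}) is proved in Appendix~\ref{app:sep}.

To see what this implies, let $N\to\infty$ at fixed $\tb$. We say that the ensembles have a macroscopic number of nearly open channels if
\begin{align}
\lim_{\delta\to0}\ \liminf_{N\to\infty}\ \E\,\tau_{\lceil\delta N\rceil}=1 .\label{eq:openchannels}
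\end{align}
This holds whenever the empirical eigenvalue distribution converges in probability to a law whose support contains $1$, such as the bimodal law of the circular ensembles \cite{Beenakker}. If $n/N^2\to\infty$, \eq{eq:fblow} then shows that both shaping capacities are $(1-o(1))\log N$. If $n/N^2\to0$, the coefficient of the logarithm is still $\tb$. Table~\ref{tab:limits} collects the resulting limits.

\begin{table}[t]
\caption{Limit of the capacity divided by $\log N$ for $n=\lceil N^\alpha\rceil$, isotropic ensembles and fixed $\tb$. The two entries equal to $1$ also assume \eq{eq:openchannels}.}\label{tab:limits}
\begin{ruledtabular}
\begin{tabular}{lccc}
 & $0\le\alpha\le1$ & $1\le\alpha<2$ & $\alpha>2$\\ \hline
$C_\sep$ & $0$ & $\tb(\alpha-1)$ & $\tb$\\
$C_\jt$ & $\tb\alpha/2$ & $\tb\alpha/2$ & $\tb$\\
$C^\fb_\sep$ & $0$ & $\tb(\alpha-1)$ & $1$\\
$C^\fb_\jt$ & $\tb\alpha/2$ & $\tb\alpha/2$ & $1$
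\end{tabular}
\end{ruledtabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

We have found the leading-order capacity for sending single photons through an unknown isotropic medium. Separate detection gives a bounded amount of information per photon while the number of photons per frame is of order $N$ or less. Joint detection has no such threshold. Shaping unentangled light gives access to the open channels only at of order $N^2$ photons. Well below that budget, and at fixed mean transmittance, the rest of the eigenvalue distribution does not affect the leading term.

Two questions remain open within the model. The bounds on $C_\sep$ differ by a doubly logarithmic term. Also, Theorem~\ref{thm:shaping} does not cover a sender who combines entangled photons with feedback. Equation~(\ref{eq:converse}) still holds for such a sender, but Lemma~\ref{lem:rows} does not.

The model itself omits the memory effect, modulation of the photon number, and light that returns to the sender from reflection or a guide star. The bounds show that a method which beats these photon budgets must rely on some resource outside the cases treated here.

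\appendix

\section{Twirl of a product state}\label{app:product}

Here we prove Lemma~\ref{lem:product}. A column of $\lambda$ of height $r$ contributes at least $N!/(N-r)!\ge(N!)^{r/N}\ge(N/e)^r$ to $(N)_\lambda$. Hence $(N)_\lambda\ge(N/e)^k$, and \eq{eq:twirl2} gives
\begin{align}
\|\Tw(yy^\dagger)\|\le(e/N)^k\|J\|,\quad J=\sum_\sigma\langle y|\sigma^{-1}|y\rangle\,\sigma .
\end{align}
The norm of $J$ is at most its norm in the regular representation of $S_k$. There its matrix is, up to transposition and relabelling, the Gram matrix of the $k!$ vectors $\sigma y$. If $G_{ij}=\langle y_i|y_j\rangle$, this is the principal submatrix of $G^{\otimes k}$ indexed by the permutations of $(1,\dots,k)$.

The main theorem of Ref.~\cite{Anari} states that for every positive semidefinite $k\times k$ matrix $G$ there is a diagonal matrix $\Delta\ge G$ with
\begin{align}
\prod_i\Delta_{ii}\le e^{(1+\gamma)k}\operatorname{per}G .
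\end{align}
We have $G^{\otimes k}\le\Delta^{\otimes k}$, and the same principal submatrix of $\Delta^{\otimes k}$ is $\prod_i\Delta_{ii}$ times the identity. Thus $\|J\|\le e^{(1+\gamma)k}\operatorname{per}G$, which is the approximate permanent-on-top inequality of those authors. Since $\operatorname{per}G=\sum_\sigma\langle y|\sigma|y\rangle$, the lemma follows.

\section{Rate attained with joint detection}\label{app:joint}

Let $K=\lfloor K_\jt\rfloor$. The sender puts each photon independently and uniformly into one of the first $K$ modes. Let $X$ be the resulting string for one frame, and let $A$ be the leading $K\times K$ block of $t^\dagger t$.

The receiver records $\mathcal{D}$ and measures $\lambda$, which has at most $K$ rows. It then replaces the factor $\mathcal{Q}_\lambda$ by the maximally mixed state of the corresponding representation of $\mathrm{U}(K)$. By \eq{eq:twirl1} and the polar decomposition, the result $O$ is exactly the output of the $K$-mode medium $W=U_K\sqrt A$, where $U_K$ is an independent Haar unitary. The dimension $N$ has disappeared. By the Holevo--Schumacher--Westmoreland theorem \cite{Holevo,Schumacher},
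\begin{align}
nC_\jt\ge I(X;O)\ge H(O|\mathcal{D})-H(O|X,\mathcal{D}),
\end{align}
where $H$ is the von Neumann entropy.

Given $W$, the slots are independent. Each is occupied with probability $\vartheta=\tr A/K$, by a photon in the state $WW^\dagger/(K\vartheta)$. The eigenvalues of this state are at most $1/(K\vartheta)$. Since $\E\vartheta=\tb$, Jensen's inequality gives
\begin{align}
H(O|\mathcal{D})\ge H(O|\mathcal{D},W)\ge n\tb\log(K\tb).
\end{align}
Given $X$ and $\mathcal{D}$, the $k_j$ surviving photons sent in mode $j$ lie in a symmetric subspace of dimension $\binom{k_j+K-1}{k_j}\le2^{k_j+K}$. Hence $H(O|X,\mathcal{D})\le(n\tb+K^2)\log2$. Using $K^2\le n$, $K\ge K_\jt/2$ and $\tb\log\tb\ge-1/e$, we obtain
\begin{align}
C_\jt\ge\tb\log K_\jt-3\log2-1/e ,
\end{align}
which implies \eq{eq:Jlow}.

\section{Rates attained with separate detection}\label{app:sep}

Here each frame begins with pilot photons, as in Ref.~\cite{Hassibi}. We process them with the median-of-means estimator of classical shadow tomography \cite{Huang}. The Frobenius norm is written $\|\cdot\|_2$.

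\begin{lemma}\label{lem:pilot}
There is a constant $c_0\ge1$ with the following property. Let $W$ be an unknown $N\times K$ transmission matrix and $0<\epsilon\le1$. Separate measurements on at most $c_0NK/\epsilon^5$ random pilots, known to both parties, give an estimate $\widehat W$ for which $\delta=\min_\varphi\|\widehat W-e^{i\varphi}W\|_2$ satisfies $\E\,\delta\le\epsilon\sqrt K$.
\end{lemma}

To prove this, put $\omega=K^{-1/2}\sum_jWe_j\otimes e_j$, so that $|\omega|\le1$. Each pilot is the complex conjugate of a uniform unit vector $x\in\C^K$, and is measured with the operators $Nyy^\dagger\,dy$, where $dy$ is the uniform probability measure on unit vectors. Detection with outcome $(y,x)$ has density $NK|\langle y\otimes x|\omega\rangle|^2$. For a unit vector $v\in\C^{NK}$ define
\begin{align}
Z_v=\langle v|[(N+1)yy^\dagger-\Id]\otimes[(K+1)xx^\dagger-\Id]|v\rangle ,
\end{align}
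and set $Z_v=0$ if the photon is lost. The identity $N\int\langle y|A|y\rangle[(N+1)yy^\dagger-\Id]\,dy=A$ shows that $\E Z_v=|\langle v|\omega\rangle|^2$. For $A\ge0$ we have $\int(N\langle y|A|y\rangle)^3dy\le6(\tr A)^3$. Applying this in $y$ and in $x$ bounds the $L^3$ norms of the density and of each of the four terms of $Z_v$. H\"older's inequality then gives $\E Z_v^2\le c$.

Take a $1/4$-net of the unit sphere with at most $9^{2NK}$ points, and let $a=\epsilon^2/32$. Divide the pilots into $c[NK+\log(4/\epsilon)]$ groups of size $c/a^2$. By the Chebyshev and Hoeffding inequalities, the median of the group means of $Z_v$ is within $a$ of $|\langle v|\omega\rangle|^2$ for all $v$ in the net, except with probability $\epsilon/4$.

Choose $\widehat\omega$ in the unit ball that matches all the medians to within $a$, or $\widehat\omega=0$ if there is none. On the good event $\widehat\omega\widehat\omega^\dagger-\omega\omega^\dagger$ has operator norm at most $4a$ and rank at most two. Therefore
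\begin{align}
\min_\varphi|\widehat\omega-e^{i\varphi}\omega|^2\le\|\widehat\omega\widehat\omega^\dagger-\omega\omega^\dagger\|_1\le8a=\epsilon^2/4 .
\end{align}
On the bad event the distance is at most $2$. This proves the lemma. By adjusting $c_0$ we may round $\widehat W$ to a finite grid, so that it can be fed back.

For $q\le K\le N$, let $\alpha_q$ be the mean of the $q$ largest singular values of $W$. Let $Y=\sum_{j\le q}y_jx_j^\dagger$ be built from the leading $q$ pairs of singular vectors of $\widehat W$. Both $\tr Y^\dagger W$ and the sum of the $q$ largest singular values are $\sqrt q$-Lipschitz in the Frobenius norm. Hence $|\tr Y^\dagger W|/q\ge\alpha_q-2\delta/\sqrt q$, and
\begin{align}
\E\,|\tr Y^\dagger W/q|^2\ge\E\,\alpha_q^2-4\epsilon\sqrt{K/q}.\label{eq:overlap}
\end{align}
After the pilots, the sender emits $x_j$ with $j$ uniform, independently in each slot. The receiver measures in a basis containing $y_1,\dots,y_q$. It obtains the correct $j$ with probability $q^{-1}\sum_j|\langle y_j|W|x_j\rangle|^2\ge|\tr Y^\dagger W/q|^2$.

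Fix a pilot sequence that performs at least as well as the average. The frames are then independent uses of a classical channel. If the pilots fill at most $\epsilon n$ slots, Fano's inequality for each letter shows that the capacity of this channel per photon is at least
\begin{align}
\big[\E\,\alpha_q^2-5\epsilon\sqrt{K/q}\,\big]\log q-\log2 .\label{eq:pilotrate}
\end{align}

With feedback, take $K=N$ and $\epsilon=(c_0N^2/n)^{1/6}$, and send $\widehat W$ back. Since $\alpha_q^2\ge\tau_q$, this gives \eq{eq:fblow}. That bound is trivial if $\epsilon>1$.

Without feedback, let $W$ consist of the first $K$ columns of $t$ and take $q=K$. Then $Y$ is an isometry, so we can use $x_j=e_j$ and $y_j=Ye_j$, and the sender needs no knowledge of $\widehat W$. To bound $\alpha_K$, condition on $\tau$, and put $\vartheta=\tr\tau/N$ and $A=W^\dagger W$. The first two Haar moments give $\E\tr A/K=\vartheta$ and, for $N\ge2$,
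\begin{align}
\frac{\E\tr A^2}{K}=\vartheta^2+\Big(\frac{\tr\tau^2}{N}-\vartheta^2\Big)\frac{KN-1}{N^2-1}\le\vartheta^2+\frac{\vartheta K}{N}.
\end{align}
For $\vartheta>0$, apply $2\sqrt w\ge3w-w^2$ to the eigenvalues of $A/\vartheta$. This gives $\E\,\alpha_K\ge\sqrt\vartheta-K/(2N\sqrt\vartheta)$, and hence $\E\,\alpha_K^2\ge\vartheta-K/N$. Averaging over $\tau$, we have $\E\,\alpha_K^2\ge\tb-K/N$.

Now choose $\epsilon=1/\log(eK_\sep)$ and $K=\lfloor\epsilon^6K_\sep/(2c_0)\rfloor$. If $K=0$, \eq{eq:Slow} is trivial. Otherwise $K_\sep\ge2$, so $n/N\ge K_\sep/2$ and the pilots fit into $\epsilon n$ slots. Also $K/N\le\epsilon$ and $\epsilon\log K\le1$. The rate in \eq{eq:pilotrate} is thus at least $\tb\log K-7$, which proves \eq{eq:Slow}.

It remains to prove the last statement of Theorem~\ref{thm:shaping}. The upper bound is \eq{eq:shaping} with $\epsilon=1$, since $\tr M\ge1$. A fixed wavefront attains $\tr M/N$, which suffices when $n\le cN$. For larger $n$, let $W$ be the first $K$ columns of $V$. Use Lemma~\ref{lem:pilot} with $\epsilon=1/8$ and $K$ of order $\min(N,n/N)$, so that $\E|\tr Y^\dagger W/K|^2\ge1/2$ by \eq{eq:overlap}.

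It is enough to focus on one unit vector $y$ in the range of $M$. By invariance the optimum does not depend on $y$, so we may average over $y$. Take $\psi=Y^\dagger y/|Y^\dagger y|$. The Cauchy--Schwarz inequality gives
\begin{align}
\E_y|\langle y|W\psi\rangle|^2\ge\frac{|\E_y\langle y|WY^\dagger|y\rangle|^2}{\E_y|Y^\dagger y|^2}=\frac{|\tr Y^\dagger W|^2}{NK}.
\end{align}
Hence $T\ge K/(2N)$, as required.

\section{Young diagrams of adaptively chosen wavefronts}\label{app:rows}

Here we prove Lemma~\ref{lem:rows}. The argument adapts the familiar first-moment bound on decreasing subsequences of a random permutation. For a set $I$ of photons let $A_I$ be the projector onto states antisymmetric in $I$, and put
\begin{align}
Z_{r,k}=\sum_{I\subseteq\{1,\dots,k\},\,|I|=r}A_I,\qquad Z_{0,k}=\Id .
\end{align}
This is a positive central element of the group algebra, so it is a scalar on each $\mathcal{S}_\lambda$. If $\lambda$ has at least $r$ rows, then $A_I\ne0$ on $\mathcal{S}_\lambda$ by the branching rule, and the scalar is at least one. Thus $\Id-\Pi_{\le h}\le Z_{h+1,k}$, and $\eta\le\zeta_{h+1}(k)$, where
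\begin{align}
\zeta_r(k)=\sum_z\tr[B_z\Tw(Z_{r,k}\rho_z)].
\end{align}
Sum over the last message using \eq{eq:causal}. The partial trace commutes with the twirl, so
\begin{align}
\zeta_r(k)=\sum_{z'}\tr[B_{z'}\Tw(Y_{z'}\rho_{z'})],
\end{align}
where $Y_{z'}=\langle\psi_k|Z_{r,k}|\psi_k\rangle$ acts on the first $k-1$ photons.

If $|I|=r-1$ and $k\notin I$, then $A_{I\cup\{k\}}=r^{-1}[\Id-\sum_{i\in I}(i\,k)]A_I$, with $(i\,k)$ a transposition. Consequently
\begin{align}
\langle\psi_k|A_{I\cup\{k\}}|\psi_k\rangle=\frac1r\Big[\Id-\sum_{i\in I}(\psi_k\psi_k^\dagger)_i\Big]A_I\le\frac{A_I}{r}.
\end{align}
The operator $P=Z_{r,k-1}+Z_{r-1,k-1}/r-Y_{z'}$ is therefore positive. It also commutes with $S_{k-1}$, so \eq{eq:twirl2} gives $\Tw(P\rho_{z'})=\Tw(P^{1/2}\rho_{z'}P^{1/2})\ge0$. It follows that
\begin{align}
\zeta_r(k)\le\zeta_r(k-1)+\zeta_{r-1}(k-1)/r .
\end{align}
Since $\zeta_0(k)=1$, and $\zeta_r(0)=0$ for $r\ge1$, induction yields $\zeta_r(k)\le\binom kr/r!$.

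\section{Properties of the confined media}\label{app:confined}

By Schur--Weyl duality in dimension $d$, $\Gamma_Q(\rho)$ is the unique operator that is supported on $(\operatorname{ran}Q)^{\otimes k}$, is invariant under collective unitaries of $\operatorname{ran}Q$, and satisfies
\begin{align}
\tr[\Gamma_Q(\rho)\,a]=\tr[\rho\,\Pi_{\le d}\,a]\label{eq:char}
\end{align}
for every $a$ in the group algebra of $S_k$. An operator with this support and invariance is positive if its trace against every $a^\dagger a$ is nonnegative.

We first prove Lemma~\ref{lem:mass}. Removing a box from a diagram cannot add a row, so $\Pi^{(k)}_{\le d}\le\Pi^{(k-1)}_{\le d}\otimes\Id$, where the superscript counts photons. Both projectors commute with $S_{k-1}$. Taking traces against $a^\dagger a$, with $a$ in the group algebra of $S_{k-1}$, and using \eq{eq:char}, we find
\begin{align}
\tr_k\Gamma_Q(\rho_{z'}\otimes\psi_k\psi_k^\dagger)\le\Gamma_Q(\rho_{z'}).
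\end{align}
By \eq{eq:causal}, the sum $\sum_z\tr[B_z\Gamma_Q(\rho_z)]$ is therefore nonincreasing in $k$. It equals one at $k=0$.

We turn to Lemma~\ref{lem:compare}. Under the unitaries that fix $\psi$,
\begin{align}
(\C^N)^{\otimes k}=\bigoplus_\alpha\mathcal{Q}_\alpha(\psi^\perp)\otimes\mathcal{M}_\alpha ,\label{eq:stab}
\end{align}
where $\alpha$ has at most $k$ boxes. The multiplicity space $\mathcal{M}_\alpha$ contains one copy of $\mathcal{S}_\alpha$ for each choice of the photons that lie in $\psi^\perp$. Let $\rho_\alpha$ be the reduced operator of $\rho$ on $\mathcal{M}_\alpha$. By the branching rule it vanishes unless $\alpha$ has at most $h$ rows.

Both sides of \eq{eq:compare} are unchanged when $\rho$ is rotated by a unitary that fixes $\psi$. They therefore depend on $\rho$ only through the $\rho_\alpha$. Fix a subspace $\mathcal{L}\subset\psi^\perp$ of dimension $h$, and a unit vector $v_\alpha\in\mathcal{Q}_\alpha(\mathcal{L})$ for each $\alpha$ with at most $h$ rows. We may replace $\rho$ by $\bigoplus_\alpha v_\alpha v_\alpha^\dagger\otimes\rho_\alpha$, which is supported on $(\C\psi\oplus\mathcal{L})^{\otimes k}$. Since $h+1\le d$, the characterisation above gives
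\begin{align}
\Gamma_Q(\rho)=\E_W\,W^{\otimes k}\rho\,W^{\dagger\otimes k},
\end{align}
where $W$ is a uniformly random isometry from $\C\psi\oplus\mathcal{L}$ into $\operatorname{ran}Q$.

Put $u=W\psi$. After averaging over $Q$, its law is invariant under the unitaries that preserve $\C y$. The variable $x=|\langle y|u\rangle|^2$ has density $(d-1)(1-x)^{d-2}$, compared with $(N-1)(1-x)^{N-2}$ for a uniform unit vector. Hence $u$ has density $\kappa_y$. This is also the density of $V\psi$ under the weighted average on the right of \eq{eq:compare}. It suffices to compare the two sides at fixed $u$.

Use the decomposition in \eq{eq:stab} with $u$ in place of $\psi$. Given $V\psi=u$, the average of $V^{\otimes k}\rho V^{\dagger\otimes k}$ is
\begin{align}
\bigoplus_\alpha\frac{\Id}{D_\alpha(N-1)}\otimes\rho_\alpha .\label{eq:condV}
\end{align}
Given $W\psi=u$, the projector $Q$ is uniform among those whose range contains $u$ and $y$. The average of $W^{\otimes k}\rho W^{\dagger\otimes k}$ is
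\begin{align}
\bigoplus_\alpha\frac{\E\,\pi_\alpha(Q-uu^\dagger)}{D_\alpha(d-1)}\otimes\rho_\alpha .\label{eq:condW}
\end{align}
Here $Q-uu^\dagger$ is the sum of a fixed projector of rank one and a uniform projector of rank $d-2$ on $\{u,y\}^\perp$. Under the unitaries of $\{u,y\}^\perp$, the space $\mathcal{Q}_\alpha(u^\perp)$ splits without multiplicity into representations labelled by diagrams $\beta\subseteq\alpha$. On the component $\beta$, the expectation in \eq{eq:condW} is the scalar $D_\beta(d-2)/D_\beta(N-2)$.

By \eq{eq:dim}, the ratio of \eq{eq:condW} to \eq{eq:condV} on this component is
\begin{align}
\frac{(N-1)_\alpha\,(d-2)_\beta}{(d-1)_\alpha\,(N-2)_\beta}
&\ge\prod_{(i,j)\in\beta}\frac{d-2+j-i}{d-1+j-i}\nonumber\\
&\ge\Big(1-\frac1{d-h}\Big)^{k}\ge e^{-2k/d}.
\end{align}
The first inequality drops factors that are at least one, the second uses $j-i\ge1-h$, and the third uses $d-h-1\ge d/2$. This proves Lemma~\ref{lem:compare}.

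\end{document}
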